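\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{A Short Proof for Signal Proportion Estimation Under\\ Arbitrary Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower confidence bounds for the proportion of signals are useful when the signals are too weak to be located one by one. Jeng (2021) described the consistency of a family of such bounds through the mean absolute correlation (MAC) of the variables. We give a short, self-contained proof of her results. It uses an exact formula for the estimation error and the inequalities of Markov and Cauchy--Schwarz. One explicit bounding sequence serves the whole family, and no normal comparison inequality or Hermite expansion is needed. Two of the original statements are false in special cases: the general theorem at a fixed control level, and the MAC theorem for exponents $0<\theta\le 2/5$. We give counterexamples and prove sharp corrected versions. In all other cases the results are proved as stated, with fewer assumptions.
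\end{abstract}

\section{Introduction}

We study how to estimate the fraction $\pi$ of signals among $p$ dependent test statistics. An estimate of $\pi$ is an input to adaptive false discovery rate procedures \citep{Storey02} and to methods that limit false negatives \citep{JH22}. It should be conservative whatever the signals are, and close to $\pi$ once they are strong enough.

For independent variables, \cite{MR06} constructed a family of estimators with both properties, extending a proposal of \cite{GW04}. \cite{Jeng21} adapted the family to dependent variables. Her Theorem 2.1 is a general consistency criterion. From it she derives the main result, a sufficient signal intensity in terms of sparsity and the mean absolute correlation (MAC). This result comes in two parts, her Theorems 2.2 and 2.3, according to whether the exponent $\theta$ indexing the estimator is at most or above $1/2$. The journal version is \cite{Jeng23}, and the theory is developed further in \cite{JH22} and \cite{BJ25}. Our theorem numbers and comparisons refer to the arXiv version; we have not examined the proofs in these other texts.

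This paper proves all three theorems by a shorter route. We write the estimation error exactly, as the missed signals plus a penalty minus the fluctuation of the noise. The general criterion can be read off from this formula. For the MAC result it then suffices to bound the first absolute moment of the fluctuation, and the dependence enters through a few lines of Cauchy--Schwarz.

Two corrections are unavoidable. First, at a fixed control level $\alpha$, the general criterion gives success with probability $1-\alpha-o(1)$, where the original claims $1-o(1)$. The two agree when $\alpha\to0$, which is the setting of Jeng's consistency statement. Second, for $\theta\le2/5$ the grid of thresholds may end too early, and we give the exact condition under which it does not. For $\theta>2/5$, which includes the recommended values $1/2$ and $1$, the MAC result holds with no change.

Section \ref{sec:method} states the results and compares the argument with earlier ones. Section \ref{sec:examples} shows that both corrections are needed, and Section \ref{sec:conclusion} discusses some consequences. The Appendix contains the complete proofs.

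\section{Method and Theory} \label{sec:method}

Let $I_0$ index the noise variables and $I_1$ the signals, and put $p_0=|I_0|$ and $\pi=|I_1|/p$. Throughout, $p\ge2$, $\pi>0$ and $\alpha\in(0,1)$. The marginal model is
\begin{equation} \label{model:general}
Z_j\sim\Phi \quad (j\in I_0), \qquad Z_j\sim G \quad (j\in I_1),
\end{equation}
where $\Phi$ is the standard normal distribution function and $G=G_p$ is unknown. We write $\bar\Phi=1-\Phi$ and $u(t)=2\bar\Phi(t)$. Note that $u(t)<1/2$ for $t\ge1$.

\subsection{The estimators and their error}

Let $(W_1,\ldots,W_p)$ have the joint null distribution. For a bounding function $\delta>0$ on $(0,\infty)$, put
\[
V_{p,\delta}=\sup_{t>0}\frac{\big|p^{-1}\sum_{j=1}^p 1\{|W_j|>t\}-u(t)\big|}{\delta(t)} .
\]
Following \cite{Jeng21}, we call $c_{p,\delta}$ a bounding sequence at level $\alpha$ if
\[
\text{(a)}\quad p\,c_{p,\delta}>p_0\,c_{p_0,\delta}, \qquad\qquad
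\text{(b)}\quad P(V_{p,\delta}>c_{p,\delta})<\alpha \ \text{ for all } p .
\]
As in that paper, quantities indexed by $p_0$ refer to the noise variables $(Z_j)_{j\in I_0}$, and (b) covers them too. Property (a) already forces $\pi>0$. With $\bar F_p(t)=p^{-1}\sum_j 1\{|Z_j|>t\}$, the estimator is
\[
\hat\pi_\delta=\sup_{t>0}\frac{\bar F_p(t)-u(t)-c_{p,\delta}\,\delta(t)}{1-u(t)} .
\]

Define the noise fluctuation and the fraction of missed signals by
\[
D(t)=\frac1p\sum_{j\in I_0}\big(1\{|Z_j|>t\}-u(t)\big), \qquad
M(t)=\frac1p\sum_{j\in I_1}1\{|Z_j|\le t\}.
\]
Counting gives $\bar F_p=D+(1-\pi)u+\pi-M$, that is, $\bar F_p-u=\pi(1-u)+D-M$. Hence
\begin{equation} \label{eq:identity}
\pi-\hat\pi_\delta=\inf_{t>0}\frac{M(t)+c_{p,\delta}\,\delta(t)-D(t)}{1-u(t)} .
\end{equation}
Both of our theorems are deduced directly from this identity.

\begin{theorem} \label{thm:general}
In model (\ref{model:general}), let $c_{p,\delta}$ satisfy (a) and (b). Then $P(\hat\pi_\delta<\pi)\ge1-\alpha$. Suppose also that some $\tau=\tau_p\ge1$ satisfies
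\begin{equation} \label{cond:general}
c_{p,\delta}\,\delta(\tau)=o(\pi) \qquad\text{and}\qquad P(|Z_j|\le\tau)\to0 \quad (j\in I_1).
\end{equation}
Then, for every $\epsilon>0$,
\begin{equation} \label{eq:general}
P\big((1-\epsilon)\pi<\hat\pi_\delta<\pi\big)\ge1-\alpha-o(1).
\end{equation}
In particular, this probability tends to one if $\alpha=\alpha_p\to0$.
\end{theorem}

This is Jeng's Theorem 2.1 with the first correction. Her assumption that $G_p(\tau)\to0$ or $G_p(-\tau)\to1$ gives the second part of (\ref{cond:general}), where, as in her proof, $G_p$ is taken to have no atom at $-\tau$. We do not need $\pi\to0$, $\tau\to\infty$, or monotonicity of $\delta$. Section \ref{sec:level} shows that $1-\alpha$ in (\ref{eq:general}) cannot be increased.

\subsection{Consistency in terms of MAC and sparsity}

Now take $\delta(t)=[\bar\Phi(t)]^\theta$ and assume
\begin{equation} \label{model:normal}
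(Z_1,\ldots,Z_p)\sim N_p(\mu,\Sigma), \qquad \mu_j=A_p\,1\{j\in I_1\}, \qquad A_p>0,
\end{equation}
where $\Sigma$ is any correlation matrix. Its MAC is $\bar\rho_\Sigma=p^{-2}\sum_{i,j}|\Sigma_{ij}|$. Let
\[
m=\lfloor\sqrt{5\log p}\rfloor, \qquad \mathbb T=\{1,\ldots,m\}.
\]
The discretized quantities $V^*_{p,\delta}$, $c^*_{p,\delta}$ and $\hat\pi^*_\delta$ are defined as before, with $t$ restricted to $\mathbb T$. Identity (\ref{eq:identity}) holds for them with the same restriction.

To state Jeng's rates and intensity conditions for all $\theta$ at once, put
\[
r_p=\begin{cases}\sqrt{\bar\rho_\Sigma(\log p)^{\theta+1/2}}, & \theta\le1/2,\\[2pt] \sqrt{\log p}, & \theta>1/2,\end{cases}
\qquad\quad B_p=\inf\{t\ge0: r_p\,\delta(t)\le\pi\}.
\]
If $\pi\ge r_p$, then $B_p=0$. If $\pi<r_p$ and $\theta>0$, then $B_p$ is the positive part of $\bar\Phi^{-1}((\pi/r_p)^{1/\theta})$. So $A_p-B_p\to\infty$ is exactly her requirement that $A_p\to\infty$ and that her condition (10) or (11) hold. (If $\pi<r_p$ and $\theta=0$, her condition is undefined and $B_p=\infty$.)

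For every $\theta$ we use the bounding sequence
\begin{equation} \label{def:c}
c^*_{p,\delta}=\frac4\alpha\sum_{t\in\mathbb T}\frac{s(t)}{\delta(t)}, \qquad
s(t)=\min\Big\{u(t),\sqrt{\bar\rho_\Sigma\,u(t)}\Big\}.
\end{equation}

\begin{theorem} \label{thm:main}
In model (\ref{model:normal}), fix $\alpha$ and $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] The sequence (\ref{def:c}) satisfies (a) and (b), $c^*_{p,\delta}=O(r_p)$, and $P(\hat\pi^*_\delta<\pi)\ge1-\alpha$.
\item[(ii)] Suppose that $A_p-B_p\to\infty$. If $\theta>2/5$, or if $m-B_p\to\infty$, then
\begin{equation} \label{eq:power}
P\big(\hat\pi^*_\delta>(1-\epsilon)\pi\big)\to1 \quad\text{for every } \epsilon>0 .
\end{equation}
More precisely, for any $\theta$, (\ref{eq:power}) holds if and only if
\begin{equation} \label{cond:grid}
c^*_{p,\delta}\,\delta(m)=o(\pi).
\end{equation}
\end{enumerate}
\end{theorem}

This contains Jeng's Theorem 2.3, and her Theorem 2.2 for $\theta>2/5$, without the assumption $\pi\to0$. For $\theta\le2/5$ it contains the first half of her Theorem 2.2. It also gives the second half whenever the threshold used in her proof, midway between $B_p$ and $A_p$, lies within the range of the grid, since then $m-B_p\to\infty$. Section \ref{sec:grid} shows that some such restriction is needed for every choice of bounding sequence.

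\subsection{Comparison with existing arguments}

The original proof treats the two directions of the general theorem separately. For power, it splits a lower bound on $\hat\pi_\delta/\pi-1$ into four terms, and it needs a lemma that transfers a bound from the full null vector to its noise coordinates. Identity (\ref{eq:identity}) replaces these steps. The original then constructs bounding sequences twice. For $\theta\le1/2$ it uses second moments, Mills' ratio and the normal comparison inequality of \cite{LS02}; for $\theta>1/2$ it uses first moments. Here one application of Markov's inequality covers all $\theta$, and the only estimate involving $\Sigma$, Lemma \ref{lemma:moment}, is proved from scratch.

Several ingredients are borrowed. Dropping $M$ from (\ref{eq:identity}) gives the inequality behind Theorem 1 of \cite{MR06}, and the same count of false positives and false negatives appears in \cite{JH22}. The bound of a maximum by a sum over the grid, the crude first moment bound, the check of (a) and the midpoint threshold all come from \cite{Jeng21}. The covariance bound inside Lemma \ref{lemma:moment} is the inequality of \cite{Gebelein41} with an extra factor $\sqrt2$. That inequality is usually proved by Hermite expansion; see \cite{AS15} for the link between MAC and the empirical distribution. Giving up the factor $\sqrt2$ lets us use instead the elementary bound on the maximal correlation between a sum and one of its summands. This is the simplest case of the theorem of \cite{DKS01}; see also Remark 2.7 of \cite{Johnson19}.

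\section{Counterexamples} \label{sec:examples}

The examples below justify the two corrections. They are not used in the proofs.

\subsection{A fixed control level} \label{sec:level}

We use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90}: the empirical distribution function of $n$ independent, identically distributed variables is uniformly within $K/\sqrt n$ of their distribution function, except with probability at most $\kappa=2e^{-2K^2}$.

Fix $\beta\in(0,\alpha)$, $q\in(0,1)$, and $K$ with $\beta+\kappa<\alpha$. Select the interval $(0,1)$, $(0,q)$ or $(q,1)$ with probability $1-\beta$, $\beta q$ or $\beta(1-q)$, respectively. Draw $U_1,U_2,\ldots$ independently and uniformly from the selected interval. Each $U_j$ is marginally uniform on $(0,1)$. Thus the variables $W_j=\pm u^{-1}(U_j)$, with independent fair signs, are exchangeable and marginally standard normal. For $\delta\equiv1$, the sequence $c_{p,\delta}=K/\sqrt p$ satisfies (a) and (b).

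Let $\pi\sim p^{-1/4}$, let $Z_j=W_j$ on $I_0$, and let every signal equal $u^{-1}(\pi)$. All assumptions of Jeng's Theorem 2.1 hold with $\tau=u^{-1}(\pi)-1$. However, with probability at least $\beta(1-q)(1-\kappa)$, the interval $(q,1)$ is selected and the noise variables obey the uniform bound above. Once $\pi\le q$, we then have for all $t>0$
\[
\bar F_p(t)-c_{p,\delta}\le(1-\pi)\frac{(u(t)-q)_+}{1-q}+\pi\,1\{u(t)>\pi\}\le u(t),
\]
so that $\hat\pi_\delta\le0$. The probability $\beta(1-q)(1-\kappa)$ can be made arbitrarily close to $\alpha$.

\subsection{A grid that ends too early} \label{sec:grid}

Let $0<\theta\le2/5$ and $\pi=1/p$, and let $Z_j=\mu_j+\xi$ for a single standard normal $\xi$. Taking $t=1$ shows that $V^*_{p,\delta}\ge u(1)>1/4$, so every bounding sequence exceeds $1/4$. On the event $|\xi|\le1$ we have $\bar F_p\le1/p$ on $\mathbb T$, and therefore $\hat\pi^*_\delta<0$ as soon as $p\,\delta(m)\ge4$.

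Along $p=\lceil e^{(k+1)^2/5}\rceil-1$ we have $m=k$ for large $k$. Since $\log\bar\Phi(k)=-k^2/2-O(\log k)$,
\[
\log\{p\,\delta(m)\}\ge\frac{(k+1)^2}{5}-\frac{k^2}{5}-O(\log k)\to\infty .
\]
Thus (\ref{eq:power}) fails however large $A_p$ is. For $\theta<2/5$ the same argument applies to $\pi\sim p^{-\gamma}$ with $5\theta/2<\gamma<1$.

\section{Conclusion and Discussion} \label{sec:conclusion}

The consistency theory of these estimators rests on one identity and one moment bound. The proof also gives the finite-sample bound (\ref{eq:finite}), which shows that (\ref{eq:power}) persists when $\alpha\to0$ slowly enough. For $\theta>0$, the probability statements hold by the same proof for any sequence of order $O(r_p)$ that is at least (\ref{def:c}). This includes Jeng's choice $Cr_p$ with $C$ large.

The value $2/5$ is due only to the length of the grid. If $5\log p$ is replaced by $K\log p$ with $K>2/\theta$, the proof yields Jeng's Theorem 2.2 for that $\theta>0$ with no added condition. The discretized form of her adaptive estimator, the larger of those with $\theta=1/2$ and $\theta=1$, needs no repair. With each component at level $\alpha/2$, it is below $\pi$ with probability at least $1-\alpha$, and it satisfies (\ref{eq:power}) under either intensity condition. As in the original, the rates in terms of MAC concern the discretized estimators only.

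\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We prove Theorems \ref{thm:general} and \ref{thm:main}; neither proof uses the other. In each, $c$ stands for the bounding sequence in the statement.

\subsection{Proof of Theorem \ref{thm:general}}

By (a), $\eta=c-(p_0/p)c_{p_0,\delta}$ is positive. By (b) for the noise variables, with probability above $1-\alpha$ we have $|D(t)|\le(c-\eta)\delta(t)$ for all $t>0$. On this event, (\ref{eq:identity}) gives, for any $\tau\ge1$,
\[
\inf_{t>0}\frac{M(t)+\eta\,\delta(t)}{1-u(t)}\ \le\ \pi-\hat\pi_\delta\ \le\ 2M(\tau)+4c\,\delta(\tau).
\]
Under (\ref{cond:general}) the right side has mean $o(\pi)$, so by Markov's inequality it is below $\epsilon\pi$ with probability tending to one.

It remains to see that the left side is strictly positive. For $t\ge t_0=\max_j|Z_j|$ the ratio is at least $M(t)=\pi$. For $t<t_0$ it is at least $\eta\,u(t_0)/c_{1,\delta}$. Indeed, $|1\{|W_1|>t\}-u(t)|\ge u(t)(1-u(t))$ always, so (b) for one variable forces $c_{1,\delta}\,\delta\ge u(1-u)$. \hfill$\square$

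\subsection{Proof of Theorem \ref{thm:main}}

Put $W=Z-\mu$. For $J\subseteq\{1,\ldots,p\}$, let $D_J(t)=p^{-1}\sum_{j\in J}(1\{|W_j|>t\}-u(t))$, so that $D=D_{I_0}$. We need one lemma, whose proof is in Section \ref{sec:lemma}.

\begin{lemma} \label{lemma:moment}
For every $J$ and every $t>0$, we have $E|D_J(t)|<2s(t)$.
\end{lemma}

\emph{Part (i).} By Markov's inequality, the lemma and (\ref{def:c}),
\[
P\Big(\max_{t\in\mathbb T}\frac{|D_J(t)|}{\delta(t)}>\frac c2\Big)\le\frac2c\sum_{t\in\mathbb T}\frac{E|D_J(t)|}{\delta(t)}<\alpha .
\]
With $J=\{1,\ldots,p\}$ this gives (b). With $J=I_0$ and (\ref{eq:identity}) it gives
\begin{equation} \label{eq:gap}
P\big(\pi-\hat\pi^*_\delta\ge c\,\delta(m)/2\big)>1-\alpha,
\end{equation}
and in particular $P(\hat\pi^*_\delta<\pi)>1-\alpha$. Property (a) holds because deleting variables does not enlarge the grid and strictly decreases $p\,s(t)=\min\{p\,u(t),(u(t)\sum_{i,j}|\Sigma_{ij}|)^{1/2}\}$.

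For $\theta<1/2$ we have $s/\delta\le2\bar\rho_\Sigma^{1/2}\bar\Phi^{1/2-\theta}$, which is summable over the positive integers. So $c=O(\bar\rho_\Sigma^{1/2})=o(r_p)$. Each of the $m$ terms $s(t)/\delta(t)$ is at most $2\bar\rho_\Sigma^{1/2}$ if $\theta=1/2$, and at most $2$ if $\theta>1/2$. Hence $c=O(r_p)$ in all cases.

\emph{Part (ii).} Condition (\ref{cond:grid}) is necessary by (\ref{eq:gap}). For sufficiency, let $\tau\in\mathbb T$. Identity (\ref{eq:identity}) gives $\pi-\hat\pi^*_\delta\le2\{M(\tau)+c\,\delta(\tau)+|D(\tau)|\}$. Here $EM(\tau)\le\pi\Phi(\tau-A_p)$, and $E|D(\tau)|\le c\,\delta(\tau)/2$ by the lemma and (\ref{def:c}). By Markov's inequality,
\begin{equation} \label{eq:finite}
P\big(\hat\pi^*_\delta\le(1-\epsilon)\pi\big)\le\frac1\epsilon\Big\{2\Phi(\tau-A_p)+\frac{3c\,\delta(\tau)}{\pi}\Big\}.
\end{equation}
For $x,h\ge0$, the normal density satisfies $\phi(x+h)\le e^{-h^2/2}\phi(x)$, and integration gives the same inequality for $\bar\Phi$. Since $r_p\,\delta(B_p)\le\pi$, any sequence $h\to\infty$ satisfies
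\begin{equation} \label{eq:shift}
c\,\delta(B_p+h)/\pi\le(c/r_p)\,e^{-\theta h^2/2}\to0,
\end{equation}
where for $\theta=0$ we use $c=o(r_p)$. Take $h=(A_p-B_p)/2$ and $\tau=\min\{m,\lceil B_p+h\rceil\}$. Then $\tau-A_p\le1-h\to-\infty$ and $\delta(\tau)\le\delta(m)+\delta(B_p+h)$. So under (\ref{cond:grid}) the right side of (\ref{eq:finite}) tends to zero.

Finally, if $m-B_p\to\infty$, then (\ref{cond:grid}) is (\ref{eq:shift}) with $h=m-B_p$. If $\theta>2/5$, then (\ref{cond:grid}) holds because $\pi\ge1/p$, $c=O(\sqrt{\log p})$ and $\delta(m)\le e^{-\theta m^2/2}=p^{-5\theta/2+o(1)}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemma:moment}} \label{sec:lemma}

Write $u=u(t)$ and $f(x)=1\{|x|>t\}-u$. Under the standard normal law, $Ef=0$, $Ef^2\le u$ and $E|f|=2u(1-u)$. The last of these gives $E|D_J(t)|<2u$.

Next fix $i,j$ with $\rho=\Sigma_{ij}\ne0$, and let $k=\lfloor\rho^{-2}\rfloor\ge\rho^{-2}/2$. With independent standard normal $\xi_0,\ldots,\xi_k$, set
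\[
Y=\rho\,(\xi_1+\cdots+\xi_k)+\sqrt{1-k\rho^2}\,\xi_0 .
\]
Each pair $(\xi_l,Y)$, $1\le l\le k$, has the law of $(W_i,W_j)$. By Cauchy--Schwarz,
\[
E[f(W_i)f(W_j)]=E\Big[f(Y)\cdot\frac1k\sum_{l=1}^kf(\xi_l)\Big]\le\sqrt u\,\sqrt{u/k}\le\sqrt2\,|\Sigma_{ij}|\,u .
\]
If $\Sigma_{ij}=0$, the left side vanishes by independence. Summing over $i,j\in J$ gives $E[D_J(t)^2]\le\sqrt2\,\bar\rho_\Sigma u$, and so $E|D_J(t)|<2\sqrt{\bar\rho_\Sigma u}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{AS15}
Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. \emph{Journal of the American Statistical Association} 110, 1217--1228.

\bibitem[Bai and Jeng(2025)]{BJ25}
Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

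\bibitem[Dembo et al.(2001)]{DKS01}
Dembo, A., A. Kagan, and L. A. Shepp (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.

\bibitem[Gebelein(1941)]{Gebelein41}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik} 21, 364--379.

\bibitem[Genovese and Wasserman(2004)]{GW04}
Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. \emph{The Annals of Statistics} 32, 1035--1061.

\bibitem[Jeng(2021)]{Jeng21}
Jeng, X. J. (2021). Estimating the proportion of signal variables under arbitrary covariance dependence. arXiv:2102.09053.

\bibitem[Jeng(2023)]{Jeng23}
Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. \emph{Electronic Journal of Statistics} 17, 950--979.

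\bibitem[Jeng and Hu(2022)]{JH22}
Jeng, X. J. and Y. Hu (2022). Weak signal inclusion under sparsity and dependence. arXiv:2006.15667, version of January 2022.

\bibitem[Johnson(2019)]{Johnson19}
Johnson, O. (2019). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. arXiv:1905.11913.

\bibitem[Li and Shao(2002)]{LS02}
Li, W. V. and Q.-M. Shao (2002). A normal comparison inequality and its applications. \emph{Probability Theory and Related Fields} 122, 494--508.

\bibitem[Massart(1990)]{Massart90}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability} 18, 1269--1283.

\bibitem[Meinshausen and Rice(2006)]{MR06}
Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{The Annals of Statistics} 34, 373--393.

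\bibitem[Storey(2002)]{Storey02}
Storey, J. D. (2002). A direct approach to false discovery rates. \emph{Journal of the Royal Statistical Society, Series B} 64, 479--498.

\end{thebibliography}

\end{document}
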